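\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\none}[1]{\|#1\|_{1}}

\title[The depth--width trade-off for concentric data]
{The depth--width trade-off for ReLU classifiers of concentric data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to logarithmic factors, which concentric data in $\R^d$ can be separated by a ReLU network with $L$ hidden layers of width $d+k$, for $1\le k\le d$: the critical ratio of radii is $(d/k)^{1/(4L-2)}$. The lower bound comes from a general property of such networks, namely that every ball meets a long segment on which the network is constant.
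\end{abstract}

\maketitle

\section{Introduction}

A basic goal of the mathematical theory of deep learning is to predict, from the geometry of a data set, which architectures can classify it. The simplest test case beyond linearly separable data is concentric data: the unit ball of $\R^d$ against the sphere of radius $\rho>1$ around it. The qualitative answer is known. A ReLU network of width $d$ cannot separate these classes at any depth \cite{Joh19,BDS21}, and a sufficiently deep network of width $d+1$ can \cite{HS17}.

Ewald \cite{Ewa25} explained the role of the extra neuron geometrically. A layer of width $d+1$ includes the data into $\R^{d+1}$ and truncates it with a polyhedral cone, and one such layer makes the classes linearly separable whenever a simplex fits between them. For a ball and a sphere, this hypothesis means $\rho>d$. It leaves open what happens in the range $1<\rho\le d$, and how much is gained from a further neuron or a further layer.

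We answer these questions for all depths. Consider ReLU networks with $L$ hidden layers of width $d+k$, where $1\le k\le d$, and with arbitrary weights. We prove three results.
\begin{itemize}
\item The smallest ratio of radii at which such a network separates concentric data is, up to logarithmic factors,
\begin{align}\label{law}
    \rho^{*}\approx\left(\frac dk\right)^{\frac1{4L-2}}
\end{align}
(Theorem \ref{thm:main}). At width $d+1$, networks with one, two and three hidden layers thus reach the ratios $d^{1/2}$, $d^{1/6}$ and $d^{1/10}$. The theorem also covers layers of unequal widths.
\item For every such network and every ball, the network is constant on a straight segment which starts in the ball and is longer than its radius by the factor \eqref{law}, up to a logarithm, as long as this factor is large (Proposition \ref{prop:segments}). Hence bounded decision regions, which are impossible at width $d$, are still forced to be very elongated above width $d$.
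\item Approximating the feature map $x\mapsto(x,|x|^2)$ requires depth at least $d/(k\log(2ed/k))$ (Proposition \ref{prop:feature}). At width $d+1$, this is exponentially more than what is needed to classify at a fixed ratio.
\end{itemize}

In particular, a bounded ratio can be reached at bounded depth exactly when $k$ is proportional to $d$. At width $d+1$, any fixed ratio requires depth $(\log d)^{1-o(1)}$ (Corollary \ref{coro:depth}).

The exponent in \eqref{law} can be understood as follows. With $\kappa$ spare neurons, a layer can cut off coordinates from above at height about $1/(\rho\sqrt\kappa)$ without confusing the classes. After this, a block of $\kappa\rho^4$ coordinates is non-positive up to an error of norm $\rho$. Its $\ell_1$ norm is then essentially linear, so its neurons become spare. The last layer needs $d/\rho^2$ spare neurons to estimate the Euclidean norm, which leads to the condition $k\rho^{4(L-1)}\ge d/\rho^2$. Most of our work goes into showing that no network does substantially better.

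\subsection*{Related work}
First, the obstructions for narrow networks in \cite{HS17,Joh19,BDS21,GL22,RL26} are topological, and for scalar outputs they disappear at width $d+1$. In the other direction, \cite{VYS22} approximates wide networks by networks of width $d+2$ and polynomial depth, outside a set of small probability. The description of ReLU layers through cones is developed in \cite{VLL23,CE24,Ewa25}.

Second, depth separation results such as \cite{ES16,Tel16,SS17} rely on oscillating targets or on fine accuracy, and apply to wide networks as well. Our problem is of a different kind, since one hidden layer of width $2d$ already achieves a constant ratio. The scheme of making one layer at a time affine by restricting the input also appears in \cite{Saf26}, for the exact computation of the maximum. We know of no earlier depth lower bound which grows with $d$ for concentric data with a fixed ratio and width greater than $d$.

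Finally, we use several ideas from convex geometry. For $L=1$, the upper bound is essentially the theorem of Kashin \cite{Kas77} and Garnaev and Gluskin \cite{GG84}. The lower bound for $L=1$ is close to a theorem of Tikhomirov \cite{Tik15}, whose dual form says that a polytope in $\R^n$ with $n+k\le2n$ facets which contains the unit ball has a point of norm at least $cn/\sqrt k$. We need a version of this with many additional facets, and prove it with the random walk of Lovett and Meka \cite{LM15}. The use of \v{S}id\'ak's inequality to find points in an intersection of slabs goes back to Gluskin \cite{Glu89}.

\section{Setting and geometric tools}
\label{sec:tools}

Let $\sigma(t)=t_+=\max(t,0)$, applied to each component. We study networks $f:\R^d\to\R^q$ with $L$ \emph{hidden} layers,
\begin{align}\label{net}
    x^{(0)}&=x\in\R^d,\nonumber\\
    x^{(\ell)}&=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^{d+k_\ell},\quad \ell=1,\dots,L,\\
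    f(x)&=W_{L+1}x^{(L)}+b_{L+1},\nonumber
\end{align}
where $1\le k_\ell\le d$. There is no assumption on the size or rank of the weights. Our lower bounds therefore include narrower layers, which can be padded with zero neurons. To the architecture we associate the number
\begin{align}\label{R}
    R:=\min_{1\le\ell\le L}\left(\frac d{k_\ell}\right)^{\frac1{4(L-\ell)+2}}\ \ge1 .
\end{align}
If $k_1\ge k_2\ge\dots\ge k_L$, then $R=(d/k_1)^{1/(4L-2)}$.

We write $|x|$ for the Euclidean norm, $B$ for the closed unit ball, and $\pi_E$ for the orthogonal projection to a subspace $E$. The letters $c,C,C_0,\dots$ denote positive universal constants, which we do not optimize. For a standard Gaussian variable $g$, let $\Psi(t):=\Prob(|g|\ge t)$. Then
\begin{align}\label{Psi}
    \Psi(t)\le e^{-t^2/2}\quad(t\ge0),\qquad \Psi(t)\le1-t/2\quad(0\le t\le1).
\end{align}

\subsection{Points in polyhedra}
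The output of a layer does not change if its inactive neurons stay inactive and the others keep their values. These conditions define a polyhedron, and the first lemma finds distant points in it. Note that each constraint costs less than one dimension.

\begin{lemma}\label{lem:far}
Let $V$ be a Euclidean space, and let $w_i\in V$, $r_i>0$ and $h_i\ge r_i|w_i|$ for $i=1,\dots,N$. For every $T>0$, the polyhedron
$Q=\{y\in V:\ip{w_i}{y}\le h_i\text{ for all }i\}$
contains a point $y$ with
\begin{align}
    |y|^2\ge T\Big(\dim V-\sum_{i=1}^N\Psi(r_i/\sqrt T)\Big).
\end{align}
\end{lemma}

\begin{proof}
After discarding the constraints with $w_i=0$ and rescaling the others, we may assume $|w_i|=1$ and $h_i\ge r_i$. Let $Z_t$ be a standard Brownian motion in $V$, and define
\begin{align*}
    Y_0=0,\qquad dY_t=\Pi_t\,dZ_t,\qquad J_t=\{i:\ip{w_i}{Y_t}=h_i\},
\end{align*}
where $\Pi_t$ is the orthogonal projection to $\{w_i:i\in J_t\}^\perp$. A constraint which becomes tight stays tight. Hence $Y$ is a concatenation of at most $N+1$ stopped Brownian motions in affine subspaces, and it stays in $Q$.

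The continuous martingale $\ip{w_i}{Y_t}$ has quadratic variation at most $t$, so it is a time change of a Brownian motion, with a clock that reads at most $T$ at time $T$. The reflection principle gives $\Prob(i\in J_T)\le\Psi(r_i/\sqrt T)$. By the It\^o isometry,
\begin{align*}
    \Ex|Y_T|^2=\int_0^T\Ex\operatorname{rank}\Pi_t\,dt\ge T\big(\dim V-\Ex|J_T|\big),
\end{align*}
and we take for $y$ a suitable value of $Y_T$.
\end{proof}

The second lemma switches off many neurons, with a margin, by a short move inside a given convex set. Let $\gamma_\theta$ be the centered Gaussian measure with covariance $\theta^2\mathrm{Id}$.

\begin{lemma}\label{lem:base}
Let $K=-K$ be a closed convex subset of a Euclidean space $E$, with $\gamma_\theta(K)\ge e^{-m}$. There is a subspace $E'\subset E$ of codimension at most $4m$ with the following property. For any $w_1,\dots,w_s\in E$, there exist $x\in K$ and $I\subset\{1,\dots,s\}$ such that
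\begin{align}\label{base}
    |I|\ge\frac s8,\qquad |x|^2\le2\theta^2(m+s+3),\qquad
    \ip{w_i}{x}\le-\frac\theta8|\pi_{E'}w_i|\quad(i\in I).
\end{align}
\end{lemma}

\begin{proof}
We may assume $\theta=1$ and $E\ne\{0\}$. Let $\mu$ be $\gamma_1$ conditioned on $K$, let $X$ have law $\mu$, and let $\nu_j$ be the eigenvalues of the covariance of $X$. Since Gaussians maximize entropy for a given covariance,
\begin{align*}
    m\ge-\log\gamma_1(K)=\int\log\frac{d\mu}{d\gamma_1}\,d\mu
    \ge\sum_j\frac{\nu_j-1-\log\nu_j}2 .
\end{align*}
All terms are non-negative, and those with $\nu_j\le1/4$ exceed $1/4$. Let $E'$ be spanned by the eigenvectors with $\nu_j>1/4$. Its codimension is at most $4m$, and for $w\ne0$ the standard deviation $v$ of $\ip wX$ is at least $|\pi_{E'}w|/2$.

The variable $\ip wX$ is symmetric and log-concave. A log-concave density on $\R$ with standard deviation $v$ is bounded by $1/v$ \cite[Lemma 5.5]{LV07}, so $\Prob(\ip wX\le-v/4)\ge1/4$. It follows that each of the sets
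\begin{align*}
    K_i=\{x\in K:\ip{w_i}{x}\le-|\pi_{E'}w_i|/8\}
\end{align*}
has $\mu(K_i)\ge1/4$. Therefore $X$ belongs to at least $s/8$ of them with probability at least $1/8$. There are $2^s$ index sets, so some $I$ with $|I|\ge s/8$ satisfies
\begin{align*}
    \gamma_1\Big(\bigcap_{i\in I}K_i\Big)\ge e^{-m}2^{-s-3}\ge e^{-(m+s+3)}.
\end{align*}
A closed convex set at distance $r>0$ from the origin lies in a half-space of measure at most $e^{-r^2/2}$. Thus the point of $\bigcap_{i\in I}K_i$ nearest to the origin satisfies \eqref{base}.
\end{proof}

\subsection{The action of one layer}
For $m\ge1$, a \emph{window of order $m$} is a set
\begin{align}\label{window}
    P=\{x\in E:|\ip ax|\le1\text{ for all }a\in A\},
\end{align}
where $E\subset\R^d$ is a subspace of codimension at most $m$, and $A\subset\R^d$ is a finite set of vectors with $|a|^2\le m$. We say that $P$ has $|A|$ slabs. We now show that a layer either collapses a long segment, or is affine on a window of controlled order.

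\begin{lemma}\label{lem:layer}
Let $P$ be a window \eqref{window} of order $m$, and let $u:\R^d\to\R^{d+k}$ be affine, with $k\ge0$. Let $\rho\ge1$ and $\lambda=10^5\rho^2$, and let $s$ be an integer with
\begin{align}\label{s}
    s\ge200\lambda(m+k),\qquad 2|A|\exp\Big(-\frac s{\lambda^2m}\Big)\le m .
\end{align}
Then at least one of the following holds.
\begin{enumerate}
\item[(i)] The map $\sigma\circ u$ is constant on a segment in $P$ of length $\rho$ with an endpoint in $B$.
\item[(ii)] Fewer than $s$ components of $u(0)$ are non-positive, and $\sigma\circ u$ is affine on a window $P'\subset P$ of order $2560s$ with at most $|A|+d+k$ slabs.
\end{enumerate}
\end{lemma}

\begin{proof}
On $E$, write $u_i(x)=\ip{w_i}{x}+\beta_i$ with $w_i\in E$. Let $\theta^2=1/(10s)$ and $K=\frac12P$. In $E$, the complement of each slab defining $K$ has $\gamma_\theta$-measure at most $\Psi(1/(2\theta\sqrt m))\le e^{-s/m}\le1/2$. By \v{S}id\'ak's inequality \cite{Sid67}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, by \eqref{s},
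\begin{align*}
    \gamma_\theta(K)\ge\exp\big(-2|A|e^{-s/m}\big)\ge e^{-m}.
\end{align*}
Let $E'$ be given by Lemma \ref{lem:base}. It has codimension at most $5m$ in $\R^d$. Put
\begin{align*}
    h_i:=\frac\theta{16}|\pi_{E'}w_i|,
\end{align*}
and call the index $i$ \emph{low} if $\beta_i\le h_i$. Every index with $u_i(0)\le0$ is low.

Suppose first that fewer than $s$ indices are low. Define $P'$ by replacing $E$ with
\begin{align*}
    \{x\in E':\ip{w_i}{x}=0\text{ for all low }i\},
\end{align*}
and adding to $A$ the vector $a_i=\pi_{E'}w_i/\beta_i$ for every $i$ which is not low. The new subspace has codimension at most $5m+s$, and $|a_i|^2\le256/\theta^2=2560s$. So $P'$ has order $2560s$. On $P'$, the low components of $u$ are constant and the others are non-negative, which gives (ii).

Suppose now that at least $s$ indices are low, and apply Lemma \ref{lem:base} to $s$ of them. We obtain $x\in\frac12P$ and a set $I$ of at least $s/8$ indices such that
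\begin{align}\label{off}
    |x|^2\le\frac{m+s+3}{5s}\le1,\qquad u_i(x)\le-2h_i+\beta_i\le-h_i\quad(i\in I).
\end{align}
Consider
\begin{align*}
    V&=\{y\in E':\ip{w_j}{y}=0\text{ for all }j\notin I\},\\
    Q&=\{y\in V:\ip{w_i}{y}\le h_i\text{ for }i\in I,\ \ \pm\ip ay\le\tfrac12\text{ for }a\in A\}.
\end{align*}
This is where the width of the layer enters:
\begin{align*}
    \dim V\ge(d-5m)-(d+k-|I|)=|I|-5m-k .
\end{align*}
Projecting $w_i$ and $a$ to $V$, we may apply Lemma \ref{lem:far} with radius $\theta/16$ for the first $|I|$ constraints and radius $1/(2\sqrt m)$ for the other $2|A|$. Take $\sqrt T=\lambda\theta/16$, that is, $T=\lambda^2/(2560s)$. By \eqref{Psi} and \eqref{s}, there is $y\in Q$ with
\begin{align*}
    |y|^2&\ge T\Big(|I|-5m-k-|I|\Big(1-\frac1{2\lambda}\Big)-2|A|\exp\Big(-\frac{320s}{\lambda^2m}\Big)\Big)\\
    &\ge T\Big(\frac s{16\lambda}-6(m+k)\Big)\ge\frac{Ts}{32\lambda}=\frac\lambda{81920}\ge\rho^2 .
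\end{align*}
The segment from $x$ to $x+y$ lies in $\frac12P+\frac12P=P$. Along it, $u_j$ is constant for $j\notin I$, and $u_i\le0$ for $i\in I$ by \eqref{off}. This gives (i).
\end{proof}

\subsection{Measuring norms}
Our constructions use two further tools. The first is a standard form of the Kashin--Garnaev--Gluskin estimate.

\begin{lemma}\label{lem:sketch}
For integers $n,j\ge0$, let $\delta^2=\log\big(2+\frac n{j+1}\big)/(j+1)$. There exists $M\in\R^{j\times n}$ such that, for all $v\in\R^n$,
\begin{align}\label{sketch}
    \none{Mv}\le\tfrac32|v|+C_0\delta\none v,\qquad
    |v|\le2\none{Mv}+2C_0\delta\none v .
\end{align}
\end{lemma}

\begin{proof}
The cases $n=0$ and $j=0$ are trivial for $C_0\ge1$. Otherwise, let $M$ be $\sqrt{\pi/2}/j$ times a standard Gaussian matrix. By \cite[Lemma 2.1]{PV14}, every bounded $S\subset\R^n$ satisfies
\begin{align}\label{PV}
    \Ex\sup_{v\in S}\big|\none{Mv}-|v|\big|\le\frac{4\sqrt{\pi/2}}{\sqrt j}\,\Ex\sup_{v\in S}|\ip gv|,
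\end{align}
where $g$ is a standard Gaussian vector. Take $S=\{v:\frac12|v|+C_0\delta\none v\le1\}$, $t^2=2\log(2+576n/j)$ and $\tilde g_i=(|g_i|-t)_+$. Then $\Ex|\tilde g|^2\le ne^{-t^2/2}\le j/576$, and for $v\in S$,
\begin{align*}
    |\ip gv|\le t\none v+|\tilde g||v|\le\frac t{C_0\delta}+2|\tilde g| .
\end{align*}
For large $C_0$ we have $t/(C_0\delta)\le\sqrt j/12$, so the right side of \eqref{PV} is at most $\frac46\sqrt{\pi/2}<1$. Choose $M$ for which the supremum on the left is at most $1$. Then \eqref{sketch} follows by homogeneity.
\end{proof}

The second tool uses one neuron to store a running value, as in \cite{HS17}. Fix a bounded set of inputs, and call a function on it \emph{available after layer $\ell$} if it is an affine function of $x^{(\ell)}$.

\begin{lemma}\label{lem:sum}
Suppose that $u_1,\dots,u_n$ and a running sum $S$ are available after layer $\ell-1$. For each $u=u_i$, choose one of the following operations, with constants $\alpha,t$ that may depend on $i$:
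\begin{itemize}
\item \emph{copy}: keep $u$;
\item \emph{measure}: add $\alpha|u|$ to $S$;
\item \emph{truncate}: keep $\min(u,t)$, and add $\alpha(u-t)_+$ to $S$.
\end{itemize}
There is a layer with $n+1$ neurons after which the kept functions and the new sum are available.
\end{lemma}

\begin{proof}
A neuron with a large bias copies its input. For the other operations, use the neurons $\sigma(u)$ and $\sigma(t-u)$ respectively, and the identities
\begin{gather*}
    |u|=2\sigma(u)-u,\\
    \min(u,t)=t-\sigma(t-u),\qquad (u-t)_+=\sigma(t-u)+u-t.
\end{gather*}
The new sum is a linear combination of these $n$ neurons plus one affine function of $(S,u_1,\dots,u_n)$. The last neuron copies that function.
\end{proof}

\section{Application to concentric data}
\label{sec:main}

A scalar network $f$ \emph{separates at ratio} $\rho>1$ if
\begin{align}
    \max_{|x|\le1}f(x)<\min_{|x|=\rho}f(x).
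\end{align}
Let $\rho^*$ be the infimum of the ratios at which some network with the architecture \eqref{net} separates. This is a condition on all points of both classes, and our lower bounds make no claim about random samples from them.

We begin with a property of all networks \eqref{net}. Its hypothesis on $q$ always holds for $q\le k_L$.

\begin{prop}\label{prop:segments}
Let $f$ be a network \eqref{net} with $q\le d/R^2$ outputs, and suppose
\begin{align}\label{range}
    1\le\rho\le\frac{10^{-5}R}{\log^{1/4}(ed/k_1)} .
\end{align}
Then every closed ball of radius $r>0$ in $\R^d$ contains an endpoint of a segment of length $\rho r$ on which $f$ is constant.
\end{prop}

\begin{proof}
A translation and a dilation can be absorbed into the first layer, so we assume that the ball is $B$. Suppose there is no such segment.

We first fix the parameters. By \eqref{range} we have $R\ge e$, so $L\le R^{4L-2}\le d/k_1$. Thus $\Lambda:=\log(4Ld/k_1)$ satisfies $1\le\Lambda\le2\log(ed/k_1)$. With $\lambda=10^5\rho^2$, \eqref{range} implies
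\begin{align}\label{Rlarge}
    2560\cdot801\,\lambda^2\Lambda\le R^4 .
\end{align}
Let $m_0=1$, and for $\ell=1,\dots,L$ let
\begin{align*}
    \kappa_\ell=dR^{-4(L-\ell)-2},\qquad s_\ell=\lceil800\lambda\kappa_\ell\rceil,\qquad m_\ell=2560s_\ell .
\end{align*}
By \eqref{R}, $\kappa_\ell\ge k_\ell\ge1$, and so $s_\ell\le801\lambda\kappa_\ell$. Since $\kappa_\ell=R^4\kappa_{\ell-1}$, \eqref{Rlarge} gives
\begin{align}\label{growth}
    \lambda\Lambda m_{\ell-1}\le\kappa_\ell\qquad(\ell\ge2).
\end{align}
In particular, $m_{\ell-1}\le\kappa_\ell$ for all $\ell\ge1$. Hence the first condition in \eqref{s} holds for $s=s_\ell$, $m=m_{\ell-1}$ and any $k\le3\kappa_\ell$. The second one is trivial if $A$ is empty. It also holds if $\ell\ge2$ and $|A|\le2Ld$, because \eqref{growth} gives
\begin{align*}
    2|A|\exp\Big(-\frac{s_\ell}{\lambda^2m_{\ell-1}}\Big)\le4Ld\,e^{-\Lambda}=k_1\le m_{\ell-1}.
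\end{align*}

We claim that for $\ell=0,\dots,L-1$, the map $x\mapsto x^{(\ell)}$ is affine on a window $P_\ell$ of order $m_\ell$ with at most $2\ell d$ slabs. Take $P_0=\R^d$. If the claim holds for $\ell-1$, then $x^{(\ell)}=\sigma(u(x))$ on $P_{\ell-1}$ for an affine map $u$, to which Lemma \ref{lem:layer} applies. Alternative (i) would make $f$ constant on a forbidden segment, so (ii) holds and provides $P_\ell$.

It remains to treat the last hidden layer. On $P_{L-1}$ we have $f=W_{L+1}\sigma(u)+b_{L+1}$ with $u$ affine. Substituting $\sigma(u_i)=\sigma(-u_i)+u_i$ whenever $u_i(0)>0$, we obtain
\begin{align*}
    f(x)=W_{L+1}\sigma(\tilde u(x))+Gx+b\qquad(x\in P_{L-1}),
\end{align*}
where $G\in\R^{q\times d}$, and $\tilde u$ is affine with $\tilde u(0)\le0$. The map
\begin{align*}
    \hat u(x)=(\tilde u(x),Gx,-Gx)
\end{align*}
has $d+k_L+2q\le d+3\kappa_L$ components, all non-positive at the origin, and $\sigma\circ\hat u$ determines $f$ on $P_{L-1}$. Apply Lemma \ref{lem:layer} to $\hat u$. Again (i) is excluded, so (ii) gives
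\begin{align*}
    d<s_L\le801\lambda d/R^2 .
\end{align*}
This is impossible, since $R^2>801\lambda$ by \eqref{Rlarge}.
\end{proof}

This yields a quantitative counterpart, above width $d$, of the unboundedness theorems in \cite{Joh19,BDS21}.

\begin{coro}\label{coro:regions}
Let $f$ be a network \eqref{net} with $q\le d/R^2$, and let $U\subset\R^q$. If a connected component of $f^{-1}(U)$ contains a closed ball of radius $r$, then its diameter is at least $10^{-5}rR/\log^{1/4}(ed/k_1)$.
\end{coro}

\begin{proof}
The claim is trivial if the right side of \eqref{range} is less than $1$. Otherwise, the component contains the segment given by Proposition \ref{prop:segments}.
\end{proof}

Next, we construct a classifier which matches this bound. Only its first layer uses more than one extra neuron.

\begin{prop}\label{prop:construction}
Let $1\le k\le d$ and $L\ge1$, and set
\begin{align*}
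    D=\frac dk,\qquad\omega=\big(D\log(2+D)\big)^{\frac1{4L-2}},\qquad\bar\omega=\omega\sqrt{\log(e\omega)} .
\end{align*}
There is a function $F:\R^d\to[0,\infty)$ such that
\begin{align}\label{gap}
    F(x)\le C_1\ \text{ if }|x|\le1,\qquad F(x)\ge C_1+1\ \text{ if }|x|\ge C_2\bar\omega,
\end{align}
and which, on any bounded set, is computed by a network with $L$ hidden layers of widths $d+k,d+1,\dots,d+1$.
\end{prop}

\begin{proof}
Note that $\bar\omega>\omega>1$. If $L=1$, take $M\in\R^{(k-1)\times d}$ from Lemma \ref{lem:sketch}, for which $\delta=\omega/\sqrt d$, and let
\begin{align*}
    F(x)=\none x/\sqrt d+\none{Mx}/\omega .
\end{align*}
By Lemma \ref{lem:sum}, this takes $d+k$ neurons. By \eqref{sketch}, $F(x)\le C|x|$ and $|x|\le C\omega F(x)$, which gives \eqref{gap}.

Now let $L\ge2$. Put $j=\lfloor(k-1)/2\rfloor$ and $N=\lfloor d/(2\omega^2)\rfloor$, and split the input into three blocks, some of which may be empty:
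\begin{align*}
    x=(v,y,z)\in\R^j\times\R^N\times\R^{d-j-N}.
\end{align*}
We truncate $y$ at the decreasing heights $t_\ell=\omega^{2(L-\ell)}/\sqrt d$, for $\ell=1,\dots,L-1$. The first and last of these are
\begin{align}\label{heights}
    t_1=\frac1\omega\sqrt{\frac{\log(2+D)}k},\qquad t_{L-1}=\frac{\omega^2}{\sqrt d}.
\end{align}
With minima taken in each component, define
\begin{align*}
    y^{[0]}=y,\qquad y^{[\ell]}=\min(y,t_\ell),\qquad\xi=y-y^{[1]},\qquad\bar x=(y^{[L-1]},z).
\end{align*}
Take $M_1\in\R^{j\times j}$, $M_2\in\R^{j\times N}$ and $M_3\in\R^{N\times(d-j)}$ from Lemma \ref{lem:sketch}. Since $j+1\ge k/2$ and $N+1\ge d/(2\omega^2)$, the corresponding values of $\delta$ satisfy
\begin{align}\label{deltas}
    \delta_1\le C/\sqrt k,\qquad\delta_2\le C\omega t_1,\qquad\delta_3\le C\bar\omega/\sqrt d .
\end{align}
Let $F=F_1+\dots+F_5$, where
\begin{align*}
    F_1&=\frac{\none v}{\sqrt k}+\none{M_1v},&
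    F_2&=\sum_{\ell=1}^{L-1}t_\ell\none{y^{[\ell-1]}-y^{[\ell]}},\\
    F_3&=\frac{\none{M_2\xi}}\omega,&
    F_4&=\frac1{\sqrt d}\Big(\none z+\sum_{i=1}^N\big(2t_{L-1}-y_i^{[L-1]}\big)\Big),\\
    F_5&=\frac{\none{M_3\bar x}}{\bar\omega}.
\end{align*}

We compute $F$ as the running sum in Lemma \ref{lem:sum}. The first layer measures $v$ and $M_1v$, truncates $y$ at $t_1$, and copies $z$ and $M_2y$. It has $d+2j+1\le d+k$ neurons, and afterwards $M_2\xi=M_2y-M_2y^{[1]}$ is available. For $2\le\ell\le L-1$, layer $\ell$ truncates $y^{[\ell-1]}$ at $t_\ell$ and copies $z$ and $M_2\xi$. The sum over $i$ in $F_4$ is then available, and we add it to the running sum at no cost. Layer $L$ measures $M_2\xi$, $M_3\bar x$ and $z$. Each layer after the first has $d+1$ neurons.

To verify \eqref{gap}, we first estimate $F_2$ and $F_4$. Let $\psi(t)$ be the largest $t_\ell$ smaller than $t$, or $0$ if there is none. Then $F_2=\sum_i\int_0^{(y_i)_+}\psi(t)\,dt$. We have $\psi(t)\le t$ for $t\ge0$, and $\psi(t)\ge t/\omega^2$ on $(t_{L-1},t_1]$. Therefore
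\begin{align}\label{F2}
    F_2\le\tfrac12|y|^2,\qquad t_1\none\xi\le F_2,\qquad|y^{[1]}-y^{[L-1]}|^2\le2\omega^2F_2 .
\end{align}
For $t\ge0$ and $a\le t$ we have $|a|\le2t-a\le|a|+2t$. Also $2Nt_{L-1}\le\sqrt d$ by \eqref{heights}. Hence
\begin{align}\label{F4}
    \none{\bar x}/\sqrt d\le F_4\le\none{\bar x}/\sqrt d+1 .
\end{align}
In particular, all five terms are non-negative.

If $|x|\le1$, then $|v|,|\xi|,|\bar x|\le1$. Thus $F_2\le1/2$ and $F_4\le2$, while \eqref{sketch} and \eqref{deltas}--\eqref{F4} bound $F_1$, $F_3$ and $F_5$ by constants. This defines $C_1$. For arbitrary $x$, the same estimates give
\begin{align*}
    |x|&\le|v|+|\xi|+|y^{[1]}-y^{[L-1]}|+|\bar x|\\
    &\le CF_1+C\omega(F_2+F_3)+\omega\sqrt{2F_2}+C\bar\omega(F_4+F_5).
\end{align*}
So $F(x)<C_1+1$ implies $|x|<C_2\bar\omega$ for a suitable $C_2$.
\end{proof}

This classifier discards its input as it proceeds. In \cite{Ewa25}, the lifted layer is compared with the feature map $(x,|x|^2)$, which retains the input. The next result shows that retaining it is much more expensive. The proof counts activation patterns according to their rank, in the spirit of \cite{STR18}.

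\begin{prop}\label{prop:feature}
Let $f:\R^d\to\R^{d+1}$ be a network \eqref{net} with all $k_\ell=k$. If $|f(x)-(x,|x|^2)|\le1/100$ on $B$, then
\begin{align*}
    L\ge\frac d{k\log(2ed/k)} .
\end{align*}
\end{prop}

\begin{proof}
Let $G$ consist of the first $d$ components of $f$. Partition $B$ according to which neurons output zero. Each part $S$ is convex, and $f$ is affine on it. For $x,x'\in S$, comparing the last component of $f$ at $x$, $x'$ and their midpoint gives $|x-x'|^2/4\le2/100$. Hence $G(S)$ lies in a ball of radius $0.3$.

For $|p|\le0.99$, the map $x\mapsto p+x-G(x)$ sends $B$ to itself and has a fixed point, so $p\in G(B)$. Comparing volumes, at least $3.3^d>e^d$ parts have an image of positive volume. On such a part every layer has at least $d$ active neurons, and so at most $k$ inactive ones. The number of these patterns is at most $(e(d+k)/k)^{kL}$. Thus $e^d\le(2ed/k)^{kL}$.
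\end{proof}

We can now combine Propositions \ref{prop:segments} and \ref{prop:construction} into the main theorem.

\begin{thm}\label{thm:main}
There are universal constants $c,C>0$ such that, for all $d,L\ge1$ and $1\le k_1,\dots,k_L\le d$,
\begin{align}\label{mainbound}
    \frac{cR}{\log^{1/4}(ed/k_1)}\le\rho^*\le CR\log(eR),
\end{align}
with $R$ as in \eqref{R}. In particular, for $L$ hidden layers of width $d+k$ this holds with $R=(d/k)^{1/(4L-2)}$.

Moreover, let $\mathcal X_1\subset B$, and let $\mathcal X_2$ be a bounded set on which $|x|\ge CR\log(eR)$. With one more hidden layer of two neurons, the network can map $\mathcal X_1$ and $\mathcal X_2$ exactly to any prescribed labels $y_1,y_2\in\R^2$.
\end{thm}

\begin{proof}
Suppose $f$ separates at ratio $\rho$. A segment of length $2\rho$ starting in $B$ meets the sphere of radius $\rho$, so $f$ is not constant on it. By Proposition \ref{prop:segments}, $2\rho$ exceeds the right side of \eqref{range}. This proves the lower bound.

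For the upper bound, let $\ell$ attain the minimum in \eqref{R}, and put $a=4(L-\ell)+2$. Let the first $\ell-1$ layers copy the input, and apply Proposition \ref{prop:construction} to the remaining $L-\ell+1$ layers, with $k=k_\ell$. Then $D=R^a$. Since $a\ge2$,
\begin{align*}
    \omega=R\big(\log(2+R^a)\big)^{1/a}\le R\big(a\log(eR)\big)^{1/a}\le2R\sqrt{\log(eR)} .
\end{align*}
Hence $C_2\bar\omega\le CR\log(eR)$, and \eqref{gap} gives the upper bound. Finally, the data is interpolated by
\[
    y_1+\big(\sigma(F-C_1)-\sigma(F-C_1-1)\big)(y_2-y_1).\qedhere
\]
\end{proof}

By \eqref{R}, an extra neuron is worth about $\rho^4$ extra neurons in the following layer. For concentric data, this supports the choice made in \cite{Ewa25} of placing the widest layer first.

\begin{coro}\label{coro:depth}
Let all hidden layers have width $d+k$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $L$, the ratio $\rho^*$ stays bounded if and only if $d/k$ does.
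\item[(b)] For $k=1$ and any fixed $\rho>1$, the least depth at which a network separates at ratio $\rho$ is at least $(1-o(1))\log d/\log\log d$ and at most $O(\log d)$.
\end{enumerate}
\end{coro}

\begin{proof}
Part (a) is immediate from \eqref{mainbound}. In (b), the same bound gives
\begin{align*}
    \frac{\log d}{4L-2}\le\frac14\log\log d+O(1),
\end{align*}
which is the lower estimate. For the upper one, let $t_\ell=\rho^{1-\ell}$ for $\ell=1,\dots,J$. Truncate all $d$ coordinates at these heights with $\alpha=t_\ell$, change their signs, and repeat. By Lemma \ref{lem:sum}, $2J$ layers of width $d+1$ compute $\sum_i\int_0^{|x_i|}\psi(t)\,dt$, where $\psi$ is defined from the heights as before. We have $\psi(t)\le t$, and $\psi(t)\ge t/\rho$ on $(t_J,\rho]$. So the output is at most $1/2$ on $B$, and at least $(\rho^2-dt_J^2)/(2\rho)$ on the sphere of radius $\rho$. The latter exceeds $1/2$ for some $J=O(\log d)$.
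\end{proof}

\begin{remark}
We do not know the optimal logarithmic factors in \eqref{mainbound}, nor whether the factor $\log\log d$ in Corollary \ref{coro:depth} can be removed.
\end{remark}

\begin{remark}
The trade-off depends on the activation. Suppose $\sigma$ is replaced by a function $\phi$ which is $C^2$ near a point $b$ with $\phi''(b)\ne0$, and let $U$ be a linear isometry from $\R^d$ to $\{u\in\R^{d+1}:\sum_iu_i=0\}$. By Taylor's formula,
\begin{align*}
    \frac2{\varepsilon^2\phi''(b)}\sum_{i=1}^{d+1}\big(\phi(b+\varepsilon(Ux)_i)-\phi(b)\big)\longrightarrow|x|^2\qquad(\varepsilon\to0)
\end{align*}
uniformly on bounded sets. One hidden layer of width $d+1$ then separates at every ratio.
\end{remark}

\end{document}
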